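# Error bound characterizations of Guignard's condition of arbitrary order in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\neq\emptyset$ be the solution set of finitely many continuous convex inequalities $g_i\le 0$ in a Banach space, and let $g=\max_i g_i$. For differentiable $g_i$, Barbara and Jourani showed that Guignard's condition on $S$ is equivalent to a Lipschitz error bound on bounded sets. We extend this equivalence to every Hölder exponent $1/q$, $q\ge1$, under a flatness hypothesis. The hypothesis holds when $S$ is polyhedral, or when the constraints that vanish identically on $S$ are $\lceil q\rceil$ times differentiable. Under it, a pointwise Guignard condition of order $q$ is equivalent to
$$d(x,S)\le c\,(1+\|x\|)^{2-1/q}\,g_+(x)^{1/q}\qquad\text{for all }x .$$
The weight is optimal in Hilbert space, and in finite dimension it can always be replaced by one of smaller order. When all constraints are $\lceil q\rceil$ times Fréchet differentiable, we express the condition as a formula for the normal cone in terms of derivatives, for $q=2$ in Banach spaces and for every $q$ in finite dimension. For integer $q$, the equivalence fails in the plane for data of class $C^{q-1,1}_{\rm loc}$.

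**Keywords.** Normal cone, Guignard's condition, Hölder error bound, exact penalty.

**MSC.** 49J52, 90C25, 90C31

## 1 Introduction

Constraint qualifications turn geometric optimality conditions into conditions on the data. Consider the minimization of a continuous convex function $\varphi$ subject to
$$g_i(x)\le 0,\qquad i=1,\dots,p, \tag{1}$$
where the $g_i:X\to\mathbb R$ are continuous and convex on a real Banach space $X$. Put $g=\max_i g_i$, $g_+=\max(g,0)$ and $S=\{g\le0\}$, and assume $S\ne\emptyset$. A point $x\in S$ is optimal exactly when $0\in\partial\varphi(x)+N(S,x)$. This inclusion becomes a multiplier rule under *Guignard's condition*
$$N(S,x)=\mathbb R_+\partial g_+(x). \tag{2}$$

Barbara and Jourani [1, Theorem 4.1] proved that, for differentiable $g_i$, three properties coincide: (2) holds at every point of $S$; a local Lipschitz error bound holds at every point of $S$; and $d(x,S)\le c(1+\|x\|)g_+(x)$ on $X$. The finite-dimensional equivalence goes back to W. Li [9]. The paper [1] also treats polyhedral $S$, and gives nondifferentiable systems for which the equivalence fails.

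This theory says nothing about a system as simple as $x^2\le0$, which has only a Hölder error bound. We ask which pointwise condition plays the role of (2) for such bounds. Fix a real number $q\ge1$.

**Definition 1.1 (Local error bound of order $q$)** System (1) has a local error bound of order $q$ at $\bar x\in S$ if there is $c>0$ such that $d(x,S)\le c\,g_+(x)^{1/q}$ for all $x$ near $\bar x$.

**Definition 1.2 (Guignard's condition of order $q$)** Condition $(G_q)$ holds at $x\in S$ if for every $x^*\in N(S,x)$ there are $c,\rho>0$ such that
$$\langle x^*,h\rangle\le c\,g_+(x+h)^{1/q}\qquad\text{whenever }\|h\|\le\rho. \tag{3}$$

Condition $(G_1)$ is (2). Like (2), condition $(G_q)$ requires no uniformity: $c$ and $\rho$ may depend on both $x$ and $x^*$.

Hölder error bounds have been studied extensively. Wang and Pang [14] obtained an exponent for convex quadratic systems from their degree of singularity, and Ngai and Théra [11] extended that result to Banach spaces. Bartelt and Li [2] found the exact order for a special class of quadratic systems. Exponents for convex polynomial systems are due to Borwein, Li and Yao [4]. Recently Yi, Li and Pong [16] developed a framework for finite-dimensional convex systems that gives the exponent $d^{-\min(p,n)}$ for polynomials of degree at most $d$ on $\mathbb R^n$. These results supply exponents for particular classes of functions. General characterizations, such as those of Kruger, López, Yang and Zhu [8], require uniform subgradient estimates at infeasible points. For Lipschitz bounds for differentiable convex inclusions, see Burke and Deng [6]. We do not know of an earlier counterpart of the theorems of [9] and [1] for $q>1$.

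We prove the following.

1. Under the flatness hypothesis $(F_q)$ of Section 3, $(G_q)$ on $S$ is equivalent to the local error bounds of order $q$. It is also equivalent to a bound on all of $X$ with weight $(1+\|x\|)^{2-1/q}$ (Theorem 4.1). The hypothesis covers both the differentiable and the polyhedral cases of [1].
2. The result strengthens that of [1] already for $q=1$. Differentiability is needed only for the constraints that vanish on $S$, and only along lines joining feasible points. In finite dimension, the constant $c(1+r)$ on the ball of radius $r$ improves to $o(r)$.
3. If the $g_i$ are $\lceil q\rceil$ times Fréchet differentiable on $S$, then $(G_q)$ on $S$ is equivalent to an explicit formula for the normal cones in two cases: $q=2$ in any Banach space (Theorem 5.1), and any $q$ in finite dimension (Theorem 5.2).

Section 2 gathers three lemmas of convex analysis. Section 3 gives elementary properties of $(G_q)$ and introduces $(F_q)$. The main theorem is proved in Section 4 and its forms in terms of derivatives in Section 5. Section 6 shows by examples that the smoothness requirement and the weight are sharp, and that Theorem 5.2 depends on finite dimension.

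## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball and $K^\circ$ for the negative polar of a cone $K$. The tangent and normal cones of convex analysis are $T(S,x)$ and $N(S,x)$. The letter $C$ denotes constants that may change from line to line.

Let $M$ be the closed affine hull of $S$ and $L$ the subspace parallel to $M$. The annihilator $L^\perp$ consists of the functionals that are constant on $S$, so $L^\perp\subset N(S,x)$ for all $x\in S$. Set
$$I(x)=\{i: g_i(x)=0\},\qquad E=\{i: g_i=0\text{ on all of }S\}.$$
Treating the constraints in $E$ separately is a classical device; see [14, 15].

The first lemma adapts the Baire argument used for singletons in [1, Corollary 5.1].

**Lemma 2.1** *Let $\sigma:X\to\mathbb R_+$. Suppose that each $x^*\in L^\perp$ is majorized by a multiple of $\sigma$ on some neighborhood of $0$. Then $d(h,L)\le C\sigma(h)$ for all $h$ near $0$.*

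**Proof.** The sets
$$D_n=\{x^*\in L^\perp:\ |\langle x^*,h\rangle|\le n\sigma(h)\text{ whenever }\|h\|\le1/n\}$$
are closed, convex and symmetric, and they cover the Banach space $L^\perp$. By Baire's theorem one of them contains a ball of $L^\perp$ centered at $0$. Now use $d(h,L)=\sup\{\langle x^*,h\rangle: x^*\in L^\perp,\ \|x^*\|\le1\}$. □

**Lemma 2.2** *Let $f$ be continuous and convex, with $f\le0$ on $S$ and $f(x_0)<0$ for some $x_0\in S$. If $N(S,x)=L^\perp$ at every $x\in S$ with $f(x)<0$, then $S=M\cap\{f\le0\}$.*

**Proof.** Let $U=M\cap\{f<0\}$, an open convex subset of $M$. A nonzero continuous functional on $L$ extends to an element of $X^*\setminus L^\perp$. Hence $U$ contains no support point of $S$ relative to $M$. By the Bishop–Phelps theorem [3], the support points of a closed convex subset of a Banach space are dense in its boundary. So $U$ misses the boundary of $S$ in $M$. Since $U$ is connected and contains $x_0$, we get $U\subset S$.

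If $x\in M$ and $f(x)\le0$, then $[x_0,x)\subset U$, so $x\in S$. The reverse inclusion is clear. □

The first part of the next lemma is a variant of Robinson's estimate [12].

**Lemma 2.3** *Suppose that $S=M\cap\{f\le0\}$, where $f$ is convex, $x_0\in M$, and $f\le-\delta$ on $x_0+\rho\mathbb B$ for some $\delta,\rho>0$. Put $s(x)=\max\{d(x,M)/\rho,\ f_+(x)/\delta\}$. Then*
$$d(x,S)\le d(x,M)+s(x)\,\omega(\|x-x_0\|)\qquad\forall x\in X \tag{4}$$
*with $\omega(r)=r$. If $X$ is a finite-dimensional Euclidean space, (4) holds with a nondecreasing $\omega$ such that $\omega(r)=o(r)$ as $r\to\infty$.*

**Proof.** Translate so that $x_0=0$. Take $\eta>d(x,M)$ and $y\in M$ with $\|x-y\|<\eta$. Put $s=\max\{\eta/\rho,f_+(x)/\delta\}$ and
$$z=\frac{y}{1+s}=\frac1{1+s}\,x+\frac s{1+s}\cdot\frac{y-x}s .$$
Then $z\in M$ and $f(z)\le(f(x)-s\delta)/(1+s)\le0$, so $z\in S$. Moreover $\|x-z\|\le\eta+s\|x\|$. Letting $\eta\downarrow d(x,M)$ gives (4) with $\omega(r)=r$.

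In the Euclidean case define
$$\omega(r)=\sup\{\langle e,u\rangle:\ u\in S\cap r\mathbb B,\ e\in N(S,u)\cap\mathbb B\}.$$
For $x\notin S$, let $u$ be the projection of $x$ onto $S$ and let $e=(x-u)/\|x-u\|$. Then $\|u\|\le\|x\|$ and $\langle e,y\rangle=(1+s)\langle e,z\rangle\le(1+s)\langle e,u\rangle$. Thus
$$d(x,S)=\langle e,x-u\rangle\le\eta+s\,\omega(\|x\|),$$
and (4) follows.

If $\omega(r)$ were not $o(r)$, there would be $\varepsilon>0$, $u_k\in S$ and $e_k\in N(S,u_k)\cap\mathbb B$ with $\|u_k\|\to\infty$ and $\langle e_k,u_k\rangle\ge\varepsilon\|u_k\|$. Along a subsequence, $u_k/\|u_k\|$ tends to a recession direction $v$ of $S$. Since $\langle e_k,v\rangle\le0$, we get $\varepsilon\le\langle e_k,u_k/\|u_k\|-v\rangle\to0$, a contradiction. □

## 3 Elementary properties of Guignard's condition of order $q$

Condition $(G_q)$ is the weakest qualification under which the fractional penalty $g_+^{1/q}$ (see [10]) is locally exact for every convex objective.

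**Proposition 3.1** *Let $x\in S$.*

1. *$(G_1)$ holds at $x$ if and only if (2) holds.*
2. *$(G_q)$ holds at $x$ if and only if, for every continuous convex $\varphi$ minimized over $S$ at $x$, there is $c>0$ such that $x$ locally minimizes $\varphi+c\,g_+^{1/q}$.*

**Proof.** For $q=1$, convexity makes (3) equivalent to $x^*\in c\,\partial g_+(x)$. Since $\partial g_+(x)\subset N(S,x)$ always holds, item 1 follows.

In item 2, take $\varphi=-x^*$ to obtain (3). Conversely, apply (3) to some $x^*\in N(S,x)\cap(-\partial\varphi(x))$. □

Convexity spreads a local estimate such as (3) to the whole space. Put
$$R(x)=(1+\|x\|)^{1-1/q}\,g_+(x)^{1/q}.$$

**Lemma 3.1** *Let $z\in S$ and let $\psi:X\to\mathbb R$ be positively homogeneous. If $\psi(h)\le c\,g_+(z+h)^{1/q}$ on $\rho\mathbb B$, then $\psi(x-z)\le C R(x)$ for all $x\in X$.*

**Proof.** Let $\lambda=(1+\|x-z\|/\rho)^{-1}$. Then $\|\lambda(x-z)\|\le\rho$ and $g_+(z+\lambda(x-z))\le\lambda g_+(x)$. Hence $\psi(x-z)\le c\lambda^{1/q-1}g_+(x)^{1/q}$. □

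The following hypothesis takes the place of differentiability.

**Definition 3.1 (Flatness)** System (1) satisfies $(F_q)$ if there is a finite, possibly empty, set $A\subset X^*\setminus L^\perp$ with two properties. Each $a\in A$ attains its maximum $b_a$ over $S$, and
$$g_i\big(x-t(y-x)\big)=o(t^q)\qquad(t\downarrow0) \tag{5}$$
whenever $i\in E$, $x,y\in S$, and $\langle a,x\rangle<b_a$ for all $a\in A$.

We call $S$ *polyhedral* if it is the intersection of a closed affine subspace with finitely many closed half-spaces.

**Proposition 3.2** *$(F_q)$ holds in each of the following cases.*

1. *For all $i\in E$ and $x,y\in S$, the function $t\mapsto g_i(x+t(y-x))$ is $\lceil q\rceil$ times differentiable at $0$. Here one can take $A=\emptyset$.*
2. *$S$ is polyhedral.*

**Proof.** In case 1 the function vanishes on $[0,1]$, so its Taylor polynomial at $0$ is zero. This gives (5).

In case 2, let $A$ consist of the functionals defining the half-spaces that are nonconstant on $S$ and active somewhere on $S$. For $x,y$ as in Definition 3.1, each defining inequality is either strict at $x$ or constant along $y-x$. So $x-t(y-x)\in S$ for small $t>0$, and the left side of (5) is zero. □

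## 4 Error bound characterization of Guignard's condition of order $q$: $X$ is a Banach space

Assume $(F_q)$, and for each $a\in A$ fix $x_a\in S$ with $\langle a,x_a\rangle=b_a$. Let $f$ be the maximum of the functions
$$-1,\qquad g_i\ \ (i\notin E),\qquad \langle a,\cdot\rangle-b_a\ \ (a\in A).$$
Each of them is nonpositive on $S$ and negative somewhere on $S$. Averaging such points gives a point of $S$ at which $f$ is negative. Fix any $x_0\in S$ with $f(x_0)<0$.

**Theorem 4.1** *Let $X$ be a Banach space, let $q\ge1$, and suppose that (1) satisfies $(F_q)$. The following are equivalent.*

- i) *$(G_q)$ holds at every point of $S$.*
- ii) *$S=M\cap\{f\le0\}$, and $(G_q)$ holds at the finitely many points $x_0$ and $x_a$, $a\in A$.*
- iii) *There is $c>0$ such that*
$$d(x,S)\le c\,(1+\|x\|)^{2-1/q}\,g_+(x)^{1/q}\qquad\forall x\in X. \tag{6}$$
- iv) *A local error bound of order $q$ holds at every point of $S$.*

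*If these assertions hold and $\dim X<\infty$, then $d(x,S)\le\alpha_r\,g_+(x)^{1/q}$ on $r\mathbb B$, with $\alpha_r=o(r^{2-1/q})$ as $r\to\infty$.*

**Proof.** iii) ⟹ iv) is immediate.

iv) ⟹ i): For $x^*\in N(S,x)$ we have $\langle x^*,h\rangle\le\|x^*\|\,d(x+h,S)$.

i) ⟹ ii): Let $x\in S$ with $f(x)<0$, let $x^*\in N(S,x)$, and let $y\in S$. The constraints outside $E$ are negative near $x$, and (5) applies to those in $E$. So $g_+(x-t(y-x))=o(t^q)$. Insert $h=-t(y-x)$ in (3), divide by $t$ and let $t\downarrow0$. This gives $\langle x^*,y-x\rangle\ge0$. The opposite inequality holds because $x^*$ is normal. Thus $N(S,x)=L^\perp$, and Lemma 2.2 applies.

ii) ⟹ iii): We proceed in two steps.

*Step 1: the affine constraints.* Since $L^\perp\subset N(S,x_0)$, condition $(G_q)$ at $x_0$ and Lemma 2.1 give $d(h,L)\le C\,g_+(x_0+h)^{1/q}$ for small $h$. Also $a\in N(S,x_a)$, so $a$ satisfies (3) at $x_a$. Lemma 3.1, applied to $d(\cdot,L)$ and to each $a\in A$, yields
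$$d(x,M)\le CR(x),\qquad \langle a,x\rangle-b_a\le CR(x)\qquad(x\in X,\ a\in A). \tag{7}$$

*Step 2: the distance to $S$.* By continuity, $f\le-\delta$ on $x_0+\rho\mathbb B$ for some $\delta,\rho>0$, so Lemma 2.3 applies.

Suppose first that $q=1$ or $g_+(x)\le1$. Then $g_+(x)\le R(x)$. Together with (7), this gives $f_+(x)\le CR(x)$, and hence $s(x)\le CR(x)$. By (4),
$$d(x,S)\le C\big(1+\omega(\|x-x_0\|)\big)(1+\|x\|)^{1-1/q}g_+(x)^{1/q}. \tag{8}$$
In the remaining case $q>1$ and $g_+(x)>1$, so
$$d(x,S)\le\|x-x_0\|\,g_+(x)^{1/q}. \tag{9}$$
With $\omega(r)=r$, estimates (8) and (9) prove (6).

If $\dim X<\infty$, we may use an equivalent Euclidean norm and take $\omega(r)=o(r)$ in (8). Estimate (9) is needed only when $2-1/q>1$. The last assertion follows. □

For $q=1$ and differentiable $g_i$, assertions i), iii) and iv) are those with the same labels in [1, Theorem 4.1]. By Proposition 3.2, the equivalence remains true when the constraints outside $E$ are arbitrary continuous convex functions. It also allows nonsmooth constraints in $E$ such as $\|Tx-b\|\le0$, with $T$ a bounded linear operator.

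**Remark 4.1** Let $S$ be polyhedral, with $A$ as in Proposition 3.2. Lemma 2.2 gives $S=\{x\in M:\langle a,x\rangle\le b_a,\ a\in A\}$. By Hoffman's bound [7] in $M$,
$$d(x,S)\le C\Big(d(x,M)+\sum_{a\in A}(\langle a,x\rangle-b_a)_+\Big).$$
Under i), estimate (7) therefore gives $d(x,S)\le CR(x)$. For $q=1$ this is the global error bound of [1, Theorem 5.1].

## 5 Characterizations in terms of derivatives: special cases

In this section $m\ge q$ is an integer, and every $g_i$ is $m$ times Fréchet differentiable at each point of $S$. So $(F_q)$ holds with $A=\emptyset$, and we define $f$ and $x_0$ accordingly. For $x\in S$ and $i\in I(x)$ write
$$a_i=\nabla g_i(x),\qquad r_i(h)=g_i(x+h)-\langle a_i,h\rangle\ge0,\qquad K_1(x)=\sum_{i\in I(x)}\mathbb R_+a_i .$$
Empty sums are zero. Guignard's condition reads $N(S,x)=K_1(x)$. We construct the corresponding cones of higher order. Both theorems below use the following test.

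**Lemma 5.1** *The assertions of Theorem 4.1 hold if*

- (a) *$N(S,x)=L^\perp$ at every $x\in S$ with $f(x)<0$, and*
- (b) *there is $\gamma>0$ such that $g_+(x_0+v)\ge\gamma\|v\|^q$ for all small $v$ with $\|v\|\le2d(v,L)$.*

**Proof.** By (a) and Lemma 2.2, $S=M\cap\{f\le0\}$. In particular $x_0-u\in S$ for all small $u\in L$.

Write a small $h\notin L$ as $h=u+v$, with $u\in L$ and $\|v\|\le2d(h,L)$. Then $\|u\|\le3\|h\|$, and $x_0+v/2$ is the midpoint of $x_0+h$ and $x_0-u$. By (b),
$$\gamma\,2^{-q}d(h,L)^q\le g_+(x_0+v/2)\le\tfrac12\, g_+(x_0+h).$$
Since $N(S,x_0)=L^\perp$, condition $(G_q)$ holds at $x_0$. This proves ii). □

### 5.1 Order two in a Banach space

Suppose $m\ge2$. Let $I_0=\{i\in I(x):-a_i\in K_1(x)\}$ and $Q(h)=\sum_{i\in I_0}D^2g_i(x)[h,h]$. Then $Q^{1/2}$ is a continuous seminorm. Define
$$K_2(x)=K_1(x)+\{x^*\in X^*:\ x^*\le c\,Q^{1/2}\text{ on }X\text{ for some }c>0\}.$$

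**Theorem 5.1** *Let $X$ be a Banach space, and let the $g_i$ be twice Fréchet differentiable at each point of $S$. The following are equivalent.*

1. *$N(S,x)=K_2(x)$ for every $x\in S$.*
2. *The assertions of Theorem 4.1 hold with $q=2$.*

**Proof.** 1 ⟹ 2: We check the conditions of Lemma 5.1. If $x\in S$ and $f(x)<0$, then $I(x)=E$. For $y\in S$ the active constraints vanish on $[x,y]$, so $\langle a_i,y-x\rangle=0$ and $Q(y-x)=0$. Hence $K_2(x)\subset L^\perp$, which gives (a).

At $x=x_0$, each element of $L^\perp=K_2(x_0)$ is majorized by a multiple of
$$\sigma(h)=\sum_{i\in E}\langle a_i,h\rangle_++Q(h)^{1/2}.$$
By Lemma 2.1, $d(h,L)\le C\sigma(h)$ near $0$. We have $\langle a_i,h\rangle\le g_+(x_0+h)$ for all $i\in E$. For $i\in I_0$ it follows that $\langle-a_i,h\rangle\le Cg_+(x_0+h)$, and so $r_i(h)\le Cg_+(x_0+h)$. Taylor's formula now gives
$$d(h,L)\le C\,g_+(x_0+h)^{1/2}+o(\|h\|).$$
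When $\|h\|\le2d(h,L)$, the last term can be absorbed on the left. This proves (b).

2 ⟹ 1: Fix $x\in S$ and put $Z=\{h:\langle a_i,h\rangle\le0,\ i\in I(x)\}$. By Farkas' lemma, $Z^\circ=K_1(x)$.

If $y\in S$, then $y-x\in Z$, so $\langle a_i,y-x\rangle=0$ for $i\in I_0$. Since $g_i\le0$ on $[x,y]$, we get $Q(y-x)=0$. Therefore $K_2(x)\subset N(S,x)$.

Conversely, let $x^*\in N(S,x)$, so that (3) holds with $q=2$. For each $i\in I(x)\setminus I_0$, the functional $a_i$ is negative somewhere on $Z$. Summing such points, we find $e\in Z$ at which all these $a_i$ are negative. Let $h\in Z$, $\varepsilon>0$ and $h'=h+\varepsilon e$. For small $t>0$, the constraints outside $I_0$ are negative at $x+th'$. Hence
$$g_+(x+th')\le t^2Q(h')+o(t^2).$$
By (3), $\langle x^*,h'\rangle\le c\,Q(h')^{1/2}$. Letting $\varepsilon\downarrow0$, we see that $0$ minimizes $c\,Q^{1/2}-x^*$ over $Z$. The sum rule gives $x^*\in\partial(c\,Q^{1/2})(0)+Z^\circ\subset K_2(x)$. □

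### 5.2 Arbitrary order in finite dimension

Let $X=\mathbb R^n$ be Euclidean and fix $x\in S$. For $i\in I(x)$ put $V_i^1=\mathbb R^n$ and
$$V_i^j=\{h:\ D^lg_i(x)[h,\dots,h]=0\text{ for }2\le l\le j\},\qquad 2\le j\le m.$$
These sets are subspaces by Lemma 5.2 below. For $2\le k\le m$ define
$$K_k(x)=K_1(x)+\sum_{(i,j,l)}(V_i^j)^\perp, \tag{10}$$
where the sum runs over the triples with
$$i\in I(x),\qquad j\ge2,\quad l\ge1,\quad jl\le k,\qquad -a_i\in K_l(x).$$
Since $l\le k/2$, this is a valid recursion. It produces an increasing sequence of polyhedral cones, and for $k=2$ it agrees with the earlier definition. It resembles the successive reductions of [14, 16], but it records the order at which each constraint becomes an equality.

**Theorem 5.2** *Let $X=\mathbb R^n$ and $1\le q\le m$, and let the $g_i$ be $m$ times differentiable at each point of $S$. The following are equivalent.*

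1. *$N(S,x)=K_{\lfloor q\rfloor}(x)$ for every $x\in S$.*
2. *The assertions of Theorem 4.1 hold.*

The proof needs two lemmas. The flag of subspaces in the first comes from Schulz's normal form for smooth convex functions of finite type [13], and the comparison with Taylor coefficients is in the spirit of [5]. We prove the version with finite smoothness that we need.

**Lemma 5.2** *Fix $i\in I(x)$ and write $r=r_i$, $V^j=V_i^j$.*

1. *Each $V^j$ is a subspace. On $V^j$ we have $r(h)=O(\|h\|^{j+1})$ if $j<m$, and $r(h)=o(\|h\|^m)$ if $j=m$.*
2. *For $2\le j\le m$, we have $d(h,V^j)^j\le C\,r(h)+o(\|h\|^m)$ as $h\to0$.*

**Proof.** Write $r(h)=\sum_{l=2}^mP_l(h)+o(\|h\|^m)$, with $P_l$ homogeneous of degree $l$. A vector $h$ lies in $V^j$ exactly when $r(th)=o(|t|^j)$. This property is stable under scalar multiples. It is stable under sums because $0\le r(t(h+h'))\le\frac12r(2th)+\frac12r(2th')$. The rest of item 1 follows from the expansion.

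For item 2, let $e$ be a unit vector orthogonal to $V^j$. The function $t\mapsto r(te)$ is nonnegative and nondecreasing on $\mathbb R_+$. All norms on the polynomials of degree at most $j$ are equivalent, so for some $\gamma_0>0$,
$$r(te)=\max_{0\le s\le1}|r(ste)|\ge\gamma_0\sum_{l=2}^jt^l|P_l(e)|-o(t^j),$$
uniformly in $e$. By compactness, $\sum_{l=2}^j|P_l(e)|$ is bounded away from $0$. Hence there is $\gamma>0$ such that
$$r(v)\ge\gamma\|v\|^j\qquad\text{for all small }v\in(V^j)^\perp. \tag{11}$$

Decompose $h=h_2+\dots+h_{m+1}$ orthogonally, with $h_l\in V^{l-1}\cap(V^l)^\perp$ for $l\le m$ and $h_{m+1}\in V^m$. Put $v_j=h_2+\dots+h_j$. Then $v_j\perp V^j$ and $\|v_j\|=d(h,V^j)\ge\|h_j\|$. With $N=m-j+2$, estimate (11), convexity and item 1 give
$$\gamma N^{-j}\|v_j\|^j\le r(v_j/N)\le r(h)+\sum_{l=j+1}^{m+1}r(-h_l)\le r(h)+C\sum_{l=j+1}^m\|v_l\|^l+o(\|h\|^m).$$
Downward induction from $j=m$ proves item 2. □

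Let $T_q(x)$ be the set of vectors $h$ for which there are $t_\nu\downarrow0$ and $h_\nu\to h$ with $g_+(x+t_\nu h_\nu)=o(t_\nu^q)$.

**Lemma 5.3** *For every $x\in S$ and $1\le q\le m$, we have $T_q(x)=K_{\lfloor q\rfloor}(x)^\circ$.*

**Proof.** Write $k=\lfloor q\rfloor$ and $K_l=K_l(x)$.

*Step 1: $T_q(x)\subset K_k^\circ$.* Let $h\in T_q(x)$, and abbreviate $t=t_\nu$, $u=t_\nu h_\nu$. We prove by induction on $l\le k$ that
$$\langle b,u\rangle_+=o(t^{q/l})\qquad\text{for each }b\in K_l. \tag{12}$$
For $b=a_i$, this follows from $\langle a_i,u\rangle\le g_i(x+u)$. That settles $l=1$, and also the summand $K_1$ in (10).

Let $(i,j,l')$ be a triple occurring in $K_l$. Then $l'<l$ and $-a_i\in K_{l'}$, so the induction hypothesis gives
$$0\le r_i(u)=g_i(x+u)+\langle-a_i,u\rangle\le o(t^{q/l'}).$$
Since $m\ge q$, Lemma 5.2 yields $d(u,V_i^j)=o(t^{q/(jl')})$. This is $o(t^{q/l})$ because $jl'\le l$. So (12) holds.

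Taking $l=k$ in (12) and dividing by $t$, we obtain $\langle b,h\rangle\le0$ for all $b\in K_k$.

*Step 2: construction of a curve.* Let $h\in K_k^\circ$. For $i\in I(x)$, let $w_i$ be the least $l\in\{1,\dots,k-1\}$ with $-a_i\in K_l$, and put $w_i=k$ if there is none. Then
$$K_l^\circ\subset V_i^{\lfloor l/w_i\rfloor}\qquad(w_i\le l\le k). \tag{13}$$
This is trivial if $\lfloor l/w_i\rfloor=1$. Otherwise $w_i<k$, and the triple $(i,\lfloor l/w_i\rfloor,w_i)$ occurs in $K_l$.

For $1\le l\le k-1$ choose $d_l\in K_l^\circ$ such that $\langle a_i,d_l\rangle\le-1$ whenever $-a_i\notin K_l$. To obtain $d_l$, separate each such $-a_i$ from the closed cone $K_l$, add the separating vectors and rescale. This works because every $a_i$ is nonpositive on $K_l^\circ$.

For $c,\theta,t\in(0,1]$ put
$$\varepsilon=\theta t^q,\qquad u=th+c\sum_{l=1}^{k-1}\varepsilon^{1/(l+1)}d_l .$$

*Step 3: estimates along the curve.* Fix $i\in I(x)$ and write $w=w_i$. We always have $\langle a_i,u\rangle\le0$. If $w\ge2$, the term $l=w-1$ gives
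$$\langle a_i,u\rangle\le-c\,\varepsilon^{1/w}. \tag{14}$$
Since $r_i$ is convex and nonnegative,
$$r_i(u)\le r_i(kth)+\sum_{l=1}^{k-1}r_i\big(kc\,\varepsilon^{1/(l+1)}d_l\big).$$

For the term with index $l$, let $j=\max\{1,\lfloor l/w\rfloor\}$. Then $d_l\in V_i^j$ by (13), $j<m$, and $(j+1)w\ge l+1$. By Lemma 5.2 this term is at most
$$C\big(c\,\varepsilon^{1/(l+1)}\big)^{j+1}\le Cc^2\varepsilon^{1/w},$$
with $C$ independent of $c,\theta,t$.

For the first term, let $j=\lfloor k/w\rfloor$. Then $h\in V_i^j$ and $(j+1)w\ge k+1>q$. If $j<m$, the term is $O(t^{j+1})=o(t^{q/w})$. If $j=m$, then $w=1$ and $q=m$, and the term is again $o(t^{q/w})$.

Thus, for fixed $\theta$, we have $r_i(u)\le(Cc^2+o(1))\,\varepsilon^{1/w}$ as $t\downarrow0$. Choose $c$, independently of $\theta$, so that $Cc\le1/2$ for all $i$. Then $r_i(u)\le c\,\varepsilon^{1/w}$ for small $t$. This gives $g_i(x+u)\le\varepsilon$ if $w=1$, and $g_i(x+u)\le0$ if $w\ge2$, by (14). Inactive constraints remain negative. Hence, for all small $t$,
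$$g_+(x+u)\le\theta t^q,\qquad \|u/t-h\|\le\theta^{1/k}\sum_{l=1}^{k-1}\|d_l\|.$$
The second inequality uses $\varepsilon^{1/(l+1)}\le\varepsilon^{1/k}\le\theta^{1/k}t$. Taking $\theta=1/\nu$ and suitable $t_\nu\downarrow0$ shows that $h\in T_q(x)$. □

**Proof of Theorem 5.2.** The cones $K_k(x)$ are closed. By Lemma 5.3 and polarity, assertion 1 therefore says that $T(S,x)=T_q(x)$ for all $x\in S$.

2 ⟹ 1: The inclusion $T(S,x)\subset T_q(x)$ always holds. If $h\in T_q(x)$, the local error bound gives $d(x+t_\nu h_\nu,S)=o(t_\nu)$, so $h\in T(S,x)$.

1 ⟹ 2: Let $x,y\in S$ with $f(x)<0$. By (5), $x-y\in T_q(x)=T(S,x)$. Hence every normal at $x$ vanishes on $y-x$. This proves (a) of Lemma 5.1 and shows that $T_q(x_0)=T(S,x_0)=L$.

If (b) failed, there would be nonzero $v_\nu\to0$ with $\|v_\nu\|\le2d(v_\nu,L)$ and $g_+(x_0+v_\nu)=o(\|v_\nu\|^q)$. A cluster point of $v_\nu/\|v_\nu\|$ would then lie in $T_q(x_0)=L$ and have distance at least $1/2$ from $L$. This is impossible, so Lemma 5.1 applies. □

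**Example 5.1** For $g_1=x_1^2$ and $g_2=x_2^4-x_1$ on $\mathbb R^2$ we have $S=\{0\}$. Formula (10) gives $K_1=\mathbb R_-\times\{0\}$, $K_2=\dots=K_7=\mathbb R\times\{0\}$ and $K_8=\mathbb R^2$. So an error bound of order $q$ holds exactly when $q\ge8$.

## 6 Counterexamples

The first example shows that $o(t^q)$ cannot be weakened to $O(t^q)$ in (5). For integer $q$, it also shows that $q$-fold differentiability cannot be replaced by $C^{q-1,1}_{\rm loc}$ regularity.

**Example 6.1 (The smoothness requirement is sharp)** On $\mathbb R^2$ put
$$u(x)=x_1^2-x_2,\qquad \phi=u_+\cdot(x_1^2+u),\qquad g_1=-x_2,\qquad g_2=\phi^q .$$
On $\{u>0\}$ we have $\phi=2x_1^4-3x_1^2x_2+x_2^2$. Its Hessian has a diagonal entry equal to $2$ and determinant $12u$, so it is positive definite there.

On any line, $\phi$ is continuous and nonnegative. It vanishes on the closed, possibly empty, interval where $u\le0$, and it is convex on each complementary interval. Hence $\phi$ is convex, and so is $g_2$.

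Here $S=\{u\le0\}$ and $E=\{2\}$. Since $\phi$ is locally Lipschitz and vanishes on $S$, (5) holds with $O(t^q)$ in place of $o(t^q)$. For integer $q$, the function $g_2=(u_+)^q(x_1^2+u)^q$ is of class $C^{q-1,1}_{\rm loc}$.

Condition $(G_q)$ holds at every point of $S$. It is trivial at interior points. At the origin the normal cone is generated by $(0,-1)$, and $-h_2\le g_+(h)\le g_+(h)^{1/q}$ for small $h$. At $x=(s,s^2)$ with $s\neq0$, the normal cone is generated by $\nabla u(x)$, and for small $h$,
$$\langle\nabla u(x),h\rangle\le u_+(x+h)\le2s^{-2}\phi(x+h)\le2s^{-2}g_+(x+h)^{1/q}.$$
However,
$$d((s,0),S)\ge\frac{s^2}{\sqrt{1+4s^2}},\qquad g_+(s,0)^{1/q}=2s^4 .$$
So there is no local error bound of order $q$ at the origin.

The second example shows that the weight in (6) cannot be replaced by one of smaller order in Hilbert space, for any $q\ge1$.

**Example 6.2 (The weight is sharp)** Let $X=\mathbb R\times\ell^2\times\mathbb R$, with points $(s,u,v)$, and let $Du=(u_n/n)_{n\ge1}$. Put
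$$g_1=\max_{0\le\tau\le1}\big(q\tau^{q-1}|v|-(q-1)\tau^qs\big),\qquad g_2=1-s,\qquad g_3=\|Du\|+v-1,$$
where $g_1=|v|$ if $q=1$. These functions are continuous and convex.

For $s>0$ we have $g_1=|v|^qs^{1-q}$ if $|v|\le s$, and $g_1>0$ otherwise. Thus
$$S=\{s\ge1,\ \|Du\|\le1,\ v=0\},\qquad M=\{v=0\},\qquad E=\{1\}.$$
Since $g_1$ vanishes on $\{s>0,\ v=0\}$, hypothesis $(F_q)$ holds with $A=\emptyset$. Near $x_0=(2,0,0)$ we have $|v|\le C g_1^{1/q}$. So assertion ii) of Theorem 4.1 holds.

Let $(e_n)$ be the standard basis of $\ell^2$ and put $z_n=(n,2ne_n,-1)$. Then $\|z_n\|\le3n$ and $g_+(z_n)=n^{1-q}$. Every point of $S$ satisfies $|u_n|\le n$, so $d(z_n,S)\ge n$. Consequently
$$d(z_n,S)\ge n^{2-1/q}\,g_+(z_n)^{1/q}.$$

By Theorem 5.2, for smooth data in finite dimension, error bounds of order $q$ at all points of $S$ imply error bounds of order $\lfloor q\rfloor$. The last example shows that this fails in Hilbert space, even for polynomials. Noninteger orders are therefore needed in Theorem 4.1.

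**Example 6.3 (Noninteger orders)** Let $X=\ell^2\times\mathbb R$, $0<\beta<1$ and $b=(2^{-\beta n/2})_{n\ge1}$. Put
$$g_1(u,v)=\sum_n2^{-n}u_n^2+\|u\|^4,\qquad g_2(u,v)=v^2-\langle b,u\rangle .$$
Then $S=\{0\}$. For $0<\varepsilon\le1$ let $Q_\varepsilon(u)=\sum_n(2^{-n}+\sqrt\varepsilon)u_n^2$. We have
$$\{Q_\varepsilon\le\varepsilon/2\}\subset\{g_1\le\varepsilon\}\subset\{Q_\varepsilon\le2\varepsilon\}.$$
Hence, up to constant factors independent of $\varepsilon$,
$$\sup_{g_1\le\varepsilon}\langle b,u\rangle\asymp\Big(\varepsilon\sum_n\frac{2^{-\beta n}}{2^{-n}+\sqrt\varepsilon}\Big)^{1/2}\asymp\varepsilon^{(1+\beta)/4}.$$
The last estimate comes from splitting the sum where $2^{-n}$ crosses $\sqrt\varepsilon$.

On $\{g\le\varepsilon\}$ we thus have $\|u\|\le\varepsilon^{1/4}$ and $\sup|v|\asymp\varepsilon^{(1+\beta)/8}$. An error bound of order $q$ therefore holds exactly when $q\ge8/(1+\beta)$. As $\beta$ varies, every number in $(4,8)$ occurs as the least order.
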